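\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Binary Linear Locally Repairable Codes Tolerating Multiple Erasures: Structure at High Rate, and the Optimal Dimension for $2\delta<d\le 3\delta$ at Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally repairable codes reduce repair traffic in distributed storage, and binary ones are the cheapest to operate. We study binary linear codes in which every symbol lies in a repair set of rank at most $\ell$ and local distance at least $\delta$, for fixed $\ell\ge2$ and $\delta>2$. The repair sets may overlap arbitrarily. For global distance $2\delta<d\le3\delta$, we determine the largest dimension exactly for a set of lengths $n$ of density one, and to within one for all large $n$. It is $\Psi(n)-\lceil\log_2 (cn)\rceil$, where $\Psi(n)$ is the largest dimension allowed by locality alone and $c$ depends only on $\ell,\delta,d$. For every $d>2\delta$, we obtain a closed-form bound that is stronger than the Singleton-type and residual-code bounds once $n/d$ is large. Both results rest on a structure theorem proved with matroid methods. When the best local rate is attained in only one dimension, this theorem also shows that overlapping repair sets cannot improve the rate--distance tradeoff at high rates.
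\end{abstract}

\section{Introduction}

A distributed storage system has to rebuild failed nodes continually, and the cost of a repair grows with the number of nodes contacted. Locally repairable codes (LRCs) keep this number small \cite{gopalan}, also when up to $\delta-1$ nodes fail together \cite{prakash}. Bounds that depend on the alphabet were given in \cite{cadambe,agarwal}. For non-degenerate binary linear $(n,k,d)$-codes without replication, with local distance $\delta>2$ and repair sets of rank at most $\ell$, Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti \cite{source} proved
\begin{equation}\label{eq:source}
d\le n-k+1-\left(\left\lceil\frac k\ell\right\rceil-1\right)\delta+\mathbbm 1_{\ell|(k-1)},
\end{equation}
where the last term can be dropped if $k=\ell+1$. This was strengthened in \cite{residual} by means of residual codes. The linear programming bounds of \cite{gruica,lwx,kang} are evaluated one parameter set at a time, and they have settled the optimal dimension for a number of short lengths.

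In this paper, we fix $\ell\ge2$ and $\delta>2$, and ask for the largest dimension $K(n,d)$ of a long binary linear LRC. We assume nothing about how the repair sets intersect, and we allow zero and repeated coordinates. Let $\Psi(n)$ be the largest dimension of a direct sum of local codes of total length at most $n$. For fixed $d$, the bounds of \cite{source,residual} never fall more than a constant below $\Psi(n)$. We find the term that they miss.

Our main result is Theorem~\ref{thm:main}. For all $\ell\ge2$, $\delta>2$ and $2\delta<d\le3\delta$, it gives a constant $c>0$ such that
\begin{equation}\label{eq:intro}
K(n,d)=\Psi(n)-\lceil\log_2(cn)\rceil
\end{equation}
for all $n$ outside a set of density zero. For every large $n$, the two sides differ by at most one. Call $(\ell,\delta)$ \emph{regular} if the best local rate is attained in only one dimension. This holds, for instance, for every $\ell$ when $\delta=3$. For regular pairs, $c$ is read off from the weight distributions of the best local codes. For the other pairs, it is an infimum over an infinite family. The range $d\le3\delta$ cannot be enlarged in general (Proposition~\ref{prop:range}). For arbitrary $d>2\delta$, Corollary~\ref{cor:closed} gives a closed-form bound that beats those of \cite{source,residual} when $n/d$ is large. For small relative distance, it determines the loss in rate to within a factor $2+o(1)$.

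Furthermore, Section~\ref{sec:structure} shows that the repair sets of good high-rate codes can be untangled. For a regular pair and any fixed $d$, \emph{every} code of largest dimension has disjoint repair sets, at almost all lengths divisible by the best local length. For a regular pair and small relative distance, the asymptotic tradeoff is exactly that of codes with disjoint repair sets.

Most earlier work in this direction concerns $\delta=2$. Goparaju and Calderbank \cite{goparaju} packed spheres inside a sum of local codes, and showed that disjointness costs nothing for a family with locality two and $d=6$. Sphere packing was developed further in \cite{wang,mage,roth}. Shortening away the overlaps appears in \cite{wang,roth}, where it leads to weaker bounds than in the disjoint case. Disjointness for Singleton-optimal codes is studied in \cite{gxy}. For $\delta>2$, the closest results assume disjoint repair sets. Huang, Yaakobi and Siegel \cite{hys} constructed optimal codes with $d\le2\delta$. Zeh and Yaakobi \cite{zeh} settled the case of simplex local codes with $d=3\delta$ and $n=2^m-1$, $\ell|m$. We are not aware of a published determination of $K(n,d)$ for general local parameters and $d>2\delta$.

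\section{Preliminaries of LRCs and Matroids}

Throughout, codes are binary and linear, logarithms are to base two, and $\ell\ge2$, $\delta\ge3$ are fixed. Implied constants may depend on $\ell$ and $\delta$, and also on $d$ when $d$ is fixed. An $(n,k,d)$-code $C$ has a coordinate set $E$ of size $n$, dimension $k$ and minimum distance $d$. The zero code has distance $\infty$. We write $C|X$ for the restriction of $C$ to $X\subseteq E$.

\begin{definition}
A \emph{repair set} of $C$ is a nonempty set $Z\subseteq E$ such that $C|Z$ has dimension at most $\ell$ and distance at least $\delta$. The code is an \emph{LRC} if its repair sets cover $E$. We denote by $K(n,d)$ the largest dimension of an LRC of length $n$ and distance at least $d$.
\end{definition}

This is the dimension-locality of \cite{residual}, and it covers all codes to which \eqref{eq:source} applies. Every LRC has distance at least $\delta$. Subcodes and direct sums of LRCs are LRCs.

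\subsection{Matroid fundamentals}

The matroid of $C$ has rank function $\rho(X)=\dim C|X$ and nullity function $\eta(X)=|X|-\rho(X)$. The rank is submodular:
\[
\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y).
\]
The \emph{shortened code} $C/S$ consists of the codewords that vanish on $S$, restricted to $E\setminus S$. Its distance is at least that of $C$, and its rank function is $X\mapsto\rho(X\cup S)-\rho(S)$.

We write $D(X)$ for the space of words of $C^\perp$ supported in $X$. It is the dual of $C|X$, so it has dimension $\eta(X)$. Clearly $D(X)\cap D(Y)=D(X\cap Y)$.

\subsection{Fundamentals on local codes}

Let $N(s)$ be the shortest length of a code of dimension $s$ and distance at least $\delta$, with $N(0)=0$. This function is increasing, and the Griesmer bound states that $N(s)\ge G(s):=\sum_{i=0}^{s-1}\lceil\delta/2^i\rceil$. The best local rate is
\[
\sigma=\max_{1\le s\le\ell}\frac{s}{N(s)}<1.
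\]
Let $\kappa$ be the largest $s$ attaining the maximum, and let $L=N(\kappa)$.

\begin{definition}
The pair $(\ell,\delta)$ is \emph{regular} if only $s=\kappa$ attains the maximum. An \emph{optimal block} is a nonzero code of dimension at most $\ell$, distance at least $\delta$ and rate $\sigma$.
\end{definition}

An optimal block of dimension $s$ has length $N(s)\le L$. It contains a word of weight exactly $\delta$, since otherwise it could be punctured. Moreover $s\ge2$, because $N(2)=\lceil3\delta/2\rceil<2N(1)$.

\begin{proposition}
The pair $(\ell,\delta)$ is regular if $N(\ell)=G(\ell)$, and also if $\delta=3$.
\end{proposition}

\begin{proof}
The terms of $G$ are nonincreasing and the first exceeds the second, so $s/G(s)$ is strictly increasing. This gives the first claim.

For $\delta=3$ we have $N(s)=s+u(s)$, where $u(s)\ge2$ is the least $u$ with $2^u-1-u\ge s$. Suppose that $s<s'\le\ell$ both maximize $s/u(s)$, and let $u=u(s)$. Comparing with $s+1$ shows that $s=2^u-1-u$. Since $(2^u-1)/u$ is strictly increasing, we must have $u(s')=u+1$. Hence $s'=s+s/u$, so $u$ divides $2^u-1$. It is classical that this is impossible for $u\ge2$.
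\end{proof}

We need two more quantities. The first is
\[
\Psi(n)=\max\Big\{\sum_i s_i:\ 0\le s_i\le\ell,\ \sum_iN(s_i)\le n\Big\}.
\]
It is superadditive, and $\kappa\lfloor n/L\rfloor\le\Psi(n)\le\sigma n$. A direct sum padded with zero coordinates is an LRC of length $n$ and dimension $\Psi(n)$.

The second is $\sigma'$, the largest fraction $(s+s')/b$ that is strictly smaller than $\sigma$, where the integers satisfy $0\le s,s'\le\ell$ and $b\ge\max\{1,N(s)+N(s')\}$. It exists because the numerators are bounded. We put $\gamma=\sigma-\sigma'>0$.

\subsection{Relation between LRCs and the rank function}

The \emph{defect} of $X\subseteq E$ is $f(X)=\sigma|X|-\rho(X)$. Since $\rho$ is submodular,
\begin{equation}\label{eq:super}
f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y).
\end{equation}
The next lemma describes one step in the chains of repair sets used in \cite{source,residual}.

\begin{lemma}\label{lem:step}
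Let $C$ be an LRC, $Y\subseteq E$ and $Z$ a repair set. Then $(C/Y)|(Z\setminus Y)$ has dimension $s=\rho(Y\cup Z)-\rho(Y)\le\ell$ and distance at least $\delta$. In particular, $C/Y$ is an LRC, and
\[
|Z\setminus Y|\ge N(s),\qquad f(Y\cup Z)\ge f(Y).
\]
\end{lemma}

\begin{proof}
Submodularity gives $s\le\rho(Z)\le\ell$. A codeword that vanishes on $Y$ but not on $Z$ has weight at least $\delta$ on $Z$, hence on $Z\setminus Y$. Finally, $s\le\sigma N(s)\le\sigma|Z\setminus Y|$.
\end{proof}

By adding repair sets one at a time, we see that every LRC satisfies
\begin{equation}\label{eq:basic}
k\le\Psi(n)\quad\text{and}\quad0\le f(Y)\le f(E)
\end{equation}
whenever $Y$ is a union of repair sets.

\section{Extremal structure and repair properties}\label{sec:structure}

We first show that every LRC of high rate can be shortened, at a controlled cost, to a subcode of an LRC of the largest possible rate. We then draw the consequences for the layout of the repair sets.

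\subsection{Structural properties of high-rate codes}

\begin{definition}
An LRC of length $n\ge0$ is \emph{extremal} if its dimension is $\sigma n$.
\end{definition}

\begin{lemma}\label{lem:extremal}
Let $A$ be an extremal code of length $n\ge1$. Its repair sets have size at most $L$. There are $m\ge n/L$ disjoint sets $P_1,\dots,P_m$ such that, for each $i$, the words of $A$ supported in $P_i$ form an optimal block on $P_i$. If $(\ell,\delta)$ is regular, then $A$ is the direct sum of these blocks.
\end{lemma}

\begin{proof}
Since $f(E)=0$, every union of repair sets has defect zero by \eqref{eq:basic}. In particular, $A|Z$ is an optimal block for each repair set $Z$, so $|Z|\le L$.

Take a minimal cover $Z_1,\dots,Z_m$ of $E$ by repair sets. Then $m\ge n/L$. Let $Y_i=\bigcup_{j\ne i}Z_j$ and $P_i=E\setminus Y_i=Z_i\setminus Y_i$. The sets $P_i$ are nonempty and disjoint. The code $A/Y_i$ has dimension $\sigma n-\sigma|Y_i|=\sigma|P_i|$, so it is an optimal block by Lemma~\ref{lem:step}.

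In the regular case $|P_i|=L$, so $P_i=Z_i$. The blocks then cover $E$, and their dimensions add up to $\dim A$.
\end{proof}

The key fact is that a condition on pairs of repair sets already forces a code into an extremal one.

\begin{lemma}\label{lem:pairs}
Let $C$ be an LRC with $f(Z\cup Z')=0$ for all repair sets $Z,Z'$, distinct or not. Then $C$ is a subcode of an extremal code.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_m$ be repair sets covering $E$, and let $A$ be the dual of $D(Z_1)+\dots+D(Z_m)$. Then $C\subseteq A$ and $A|Z_i=C|Z_i$, so $A$ is an LRC. By \eqref{eq:basic}, it suffices to show that $\dim A^\perp\le(1-\sigma)n$.

Fix $i$. By Lemma~\ref{lem:step}, every $X\subseteq Z_i$ has $f(X)\le f(Z_i)=0$. Call such an $X$ \emph{tight} if $f(X)=0$, that is, if $\eta(X)=(1-\sigma)|X|$. If $X$ and $Y$ are tight, then \eqref{eq:super} shows that $X\cup Y$ and $X\cap Y$ are tight. Hence
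\[
\eta(X)+\eta(Y)-\eta(X\cap Y)=\eta(X\cup Y),
\]
and comparing dimensions gives $D(X)+D(Y)=D(X\cup Y)$.

Each $Z_i\cap Z_j$ is tight, by \eqref{eq:super} and the hypothesis. Therefore $I_i=\bigcup_{j<i}(Z_i\cap Z_j)$ is tight, and
\[
D(I_i)=\sum_{j<i}D(Z_i\cap Z_j)\subseteq D(Z_i)\cap\sum_{j<i}D(Z_j).
\]
So adding $D(Z_i)$ to $\sum_{j<i}D(Z_j)$ raises the dimension by at most $\eta(Z_i)-\eta(I_i)=(1-\sigma)|Z_i\setminus I_i|$. The sets $Z_i\setminus I_i$ partition $E$, and summing over $i$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $C$ be an LRC of length $n$ and dimension $k$. There is a set $S\subseteq E$ with $\rho(S)\le\sigma'|S|$ such that $C/S$ is a subcode of an extremal code $A$. Its codimension $h$ in $A$ satisfies
\begin{equation}\label{eq:reduction}
k+h\le\min\{\Psi(n),\ \sigma n-\gamma|S|\}.
\end{equation}
In particular, $A$ has length at least $(k-\sigma'n)/\gamma$.
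\end{theorem}

\begin{proof}
Start with $S=\emptyset$. As long as the LRC $C/S$ has repair sets $Z,Z'$ whose union $X$ has positive defect in $C/S$, replace $S$ by $S\cup X$. Two applications of Lemma~\ref{lem:step} give $s,s'\le\ell$ with
\[
\rho(S\cup X)-\rho(S)=s+s',\qquad|X|\ge N(s)+N(s').
\]
Thus $s+s'\le\Psi(|X|)$. Since $s+s'<\sigma|X|$, we also have $s+s'\le\sigma'|X|$. Hence $\rho(S)\le\min\{\Psi(|S|),\sigma'|S|\}$ holds throughout.

When the process stops, \eqref{eq:basic} shows that $C/S$ satisfies the hypothesis of Lemma~\ref{lem:pairs}, which provides $A$. Now
\[
k+h=\rho(S)+\dim A=\rho(S)+\sigma(n-|S|).
\]
This is at most $\sigma n-\gamma|S|$. It is also at most $\Psi(|S|)+\Psi(n-|S|)\le\Psi(n)$. The last claim is a rearrangement of $k\le\sigma n-\gamma|S|$.
\end{proof}

\subsection{Disjointness of the repair sets}

Call a code \emph{concatenated} if, up to the order of the coordinates, it is a subcode of a direct sum of optimal blocks. Such a code is covered by disjoint repair sets. Let $g(m,d)$ be the least codimension of a subcode of distance at least $d$ in a direct sum of $m$ optimal blocks. Then $g(0,d)=0$, and shortening on one block shows that $g(m,d)$ is nondecreasing in $m$.

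A word of weight less than $d$ is nonzero on fewer than $d/\delta$ blocks. The kernel of a random linear map to $\F_2^h$ contains a given nonzero word with probability $2^{-h}$. This gives the Gilbert--Varshamov estimate
\begin{equation}\label{eq:gv}
g(m,d)\le1+\log\sum_{j<d/\delta}\binom mj2^{\kappa j}.
\end{equation}
For fixed $d$, it follows that $K(n,d)\ge\sigma n-O(\log n)$. By \eqref{eq:reduction}, a code of dimension $K(n,d)$ then has
\begin{equation}\label{eq:smallS}
|S|=O(\log n).
\end{equation}

For $\Delta>0$, let $R(\Delta)=\limsup_nK(n,\lceil\Delta n\rceil)/n$. Let $R_{\rm con}(\Delta)$ be the same quantity for concatenated codes. By \eqref{eq:gv}, as $\Delta\to0$,
\begin{equation}\label{eq:gvasym}
R(\Delta)\ge R_{\rm con}(\Delta)\ge\sigma-\frac\Delta\delta\log\frac1\Delta-O(\Delta).
\end{equation}

\begin{theorem}\label{thm:disjoint}
Let $(\ell,\delta)$ be regular.
\begin{enumerate}
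\item Fix $d$. For all $m\le M$ with at most $g(M,d)/(\gamma L)=O(\log M)$ exceptions, every LRC of length $mL$, distance at least $d$ and dimension $K(mL,d)$ is concatenated. For these $m$, we have $K(mL,d)=m\kappa-g(m,d)$.
\item If $R(\Delta)>\sigma'$, then $R(\Delta)=R_{\rm con}(\Delta)$. This applies to all sufficiently small $\Delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Suppose that such a code is not concatenated, and apply Theorem~\ref{thm:reduction} to it. By Lemma~\ref{lem:extremal}, $A$ is a direct sum of $m'\ge0$ optimal blocks, and necessarily $m'<m$. We have $|S|=(m-m')L$, $h\ge g(m',d)$ and $k\ge m\kappa-g(m,d)$. So \eqref{eq:reduction} gives
\begin{equation}\label{eq:jump}
\gamma L(m-m')\le g(m,d)-g(m',d).
\end{equation}
Let $m_1$ be the largest exception up to $M$, let $m_2$ be the largest exception up to $m_1'$, and so on. The intervals $(m_i',m_i]$ are disjoint and contain all exceptions. By \eqref{eq:jump} and the monotonicity of $g$, their total length is at most $g(M,d)/(\gamma L)$.

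2) Take LRCs with $n\to\infty$, $d\ge\Delta n$ and $k/n\to R(\Delta)$. The codes $C/S$ of Theorem~\ref{thm:reduction} are concatenated. Their lengths tend to infinity, and their relative distance is at least $\Delta$. Once $k/n>\sigma'$, we have
\[
\dim C/S\ge k-\sigma'|S|\ge\frac kn\,(n-|S|).
\]
Hence $R_{\rm con}(\Delta)\ge R(\Delta)$. The last claim follows from \eqref{eq:gvasym}.
\end{proof}

For a system designer, this means that in these regimes it is enough to partition the nodes into groups, protect each group by an optimal block, and optimize the global parities.

\section{Improving the Singleton-type bound for $d>2\delta$}

We begin by recording what the chain argument of \cite{source,residual} gives when it is run with the true lengths $N(s)$. This step needs no new idea, and it serves as our baseline.

\begin{proposition}\label{prop:singleton}
Every nonzero $(n,k,d)$-LRC satisfies $k\le\Psi(n-d+\delta)$, as well as \eqref{eq:source} with the right-hand side decreased by one.
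\end{proposition}

\begin{proof}
Add repair sets one at a time, obtaining $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$, until $\rho(Y_j)=k$ for the first time. Put $s_i=\rho(Y_i)-\rho(Y_{i-1})$. By Lemma~\ref{lem:step}, $s_i\le\ell$ and $|Y_{j-1}|\ge\sum_{i<j}N(s_i)$. The code $C/Y_{j-1}$ has dimension $s_j\ge1$ and distance at least $d$. Puncturing $d-\delta$ of its coordinates shows that $n-|Y_{j-1}|\ge N(s_j)+d-\delta$. Hence $\sum_iN(s_i)\le n-d+\delta$, which is the first claim.

Since $N(2)\le2N(1)$, we may discard the zero parts and merge ones in pairs. This leaves $p\ge\lceil k/\ell\rceil$ parts, at most one of which equals $1$. We have $N(1)=\delta$, and $N(s)\ge G(s)\ge s+\delta$ for $s\ge2$. If $p=\lceil k/\ell\rceil$ and some part equals $1$, then $\ell|(k-1)$. So in all cases $n-d+\delta\ge k+\lceil k/\ell\rceil\delta-\mathbbm 1_{\ell|(k-1)}$.
\end{proof}

Theorem~\ref{thm:reduction} lets us go further by packing spheres inside the extremal code.

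\begin{theorem}\label{thm:bound}
Let $C$ be an LRC of length $n$, dimension $k>\sigma'n$ and distance at least $d$. Put $t=\lfloor\frac{d-1}{2\delta}\rfloor$ and $m=\lceil\frac{k-\sigma'n}{\gamma L}\rceil$. Then
\[
k\le\Psi(n)-\log\sum_{j=0}^t\binom mj.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction}. By Lemma~\ref{lem:extremal}, the code $A$ contains $m$ words of weight $\delta$ with disjoint supports. The sums of at most $t$ of them have weight less than $d/2$, so they lie in distinct cosets of $C/S$. Thus $2^h\ge\sum_{j\le t}\binom mj$, and \eqref{eq:reduction} gives the claim.
\end{proof}

\begin{corollary}\label{cor:closed}
For all $n\ge1$ and $d>2\delta$, with $t$ as above,
\begin{equation}\label{eq:closed}
K(n,d)\le\max\Big\{\Big(\sigma-\frac\gamma2\Big)n,\ \Psi(n)-t\log\frac n{2Lt}\Big\}.
\end{equation}
Consequently, as $\Delta\to0$,
\[
\frac\Delta{2\delta}\log\frac1\Delta-O(\Delta)\le\sigma-R(\Delta)\le\frac\Delta\delta\log\frac1\Delta+O(\Delta).
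\]
\end{corollary}

\begin{proof}
If $n<2Lt$, then \eqref{eq:closed} follows from \eqref{eq:basic}. Otherwise, $k>(\sigma-\gamma/2)n$ implies $m\ge n/(2L)\ge t$, and we use $\binom mt\ge(m/t)^t$. For the second claim, let $n\to\infty$ with $d=\lceil\Delta n\rceil$, and recall \eqref{eq:gvasym}.
\end{proof}

Let us compare this with the residual-code bound \cite[Thm.~1]{residual}. It states that $k\le\lambda+k_{\rm opt}(n-\mu,d)$ for every $\lambda=a\ell+b\ge0$ with $0\le b<\ell$. Here $\mu=(a+1)G(\ell)-G(\ell-b)$, and $k_{\rm opt}(x,d)$ is the largest dimension of a code of length $x$ and distance $d$. The terms of $G$ are nonincreasing, so $\mu\le\lambda G(\ell)/\ell\le\lambda/\sigma$. Since $\sigma<1$, the Gilbert--Varshamov bound gives $k_{\rm opt}(x,d)\ge\sigma x-O(d)$. Hence the residual-code bound is never smaller than $\sigma n-O(d)$, even if $k_{\rm opt}$ is known exactly. The same is true of Proposition~\ref{prop:singleton} and of \eqref{eq:source}.

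On the other hand, $t\ge d/(4\delta)$ for $d>2\delta$, so \eqref{eq:closed} gives $\sigma n-\Omega(d\log(n/d))$ for large $n/d$. It is therefore strictly stronger than all three as soon as $n/d$ exceeds a constant depending on $\ell$ and $\delta$.

\section{Tool for achieving the exact dimension}

Assume that $2\delta<d\le3\delta$, and call a nonzero word \emph{light} if its weight is less than $d/2$. We want syndromes for the words of a direct sum such that the light words fill almost the whole syndrome space without collisions. The other words may collide among themselves, but they must avoid the light ones. We will confine them to a small reserved set, using the cyclotomic method that Wilson \cite{wilson} introduced for difference families.

We need Weil's bound \cite[Thm.~5.41]{lidl}. Let $\chi$ be a multiplicative character of $\F_q$ of order $e>1$, with $\chi(0)=0$. If a monic polynomial $F\in\F_q[x]$ is not an $e$-th power and has $v$ distinct roots, then $|\sum_{x\in\F_q}\chi(F(x))|\le(v-1)\sqrt q$.

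\begin{lemma}\label{lem:weil}
Let $q$ be a power of two and $H$ a subgroup of $\F_q^*$ of index $e>1$, with $q\ge4^se^{2^s}$. Let $B$ be an $\F_2$-space of dimension at most $s$, and assign a coset of $H$ to each nonzero $x\in B$. Then some $\F_2$-linear map $\phi:B\to\F_q$ sends every nonzero $x$ into its coset.
\end{lemma}

\begin{proof}
We define $\phi$ on one basis vector at a time. Suppose it is defined on a proper subspace. It is injective there, so its values $a_1,\dots,a_v$ are distinct, and $v\le2^{s-1}$. The image $z$ of the next basis vector must satisfy $z+a_j\in y_jH$ for prescribed $y_1,\dots,y_v\in\F_q^*$. Let $M$ be the number of such $z$, and let $\chi$ be a character with kernel $H$. By orthogonality,
\[
e^vM=\sum_{0\le i_1,\dots,i_v<e}\ \sum_{z\notin\{a_1,\dots,a_v\}}\ \prod_{j=1}^v\chi\Big(\frac{z+a_j}{y_j}\Big)^{i_j}.
\]
The zero tuple contributes $q-v$. By Weil's bound, a tuple with $v'\ge1$ nonzero entries contributes at most $(v'-1)\sqrt q+(v-v')\le(v-1)\sqrt q$ in absolute value. Hence $e^vM>q-ve^v\sqrt q\ge0$.
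\end{proof}

\begin{lemma}\label{lem:packing}
Fix $s$ and $\varepsilon>0$, and let $h$ be sufficiently large. Let $B_1,\dots,B_m$ be $\F_2$-spaces of dimension at most $s$, with subsets $\Lambda_i\subseteq B_i\setminus\{0\}$ such that $\sum_i|\Lambda_i|\le(1-\varepsilon)2^h$. Then there are injective linear maps $\phi_i:B_i\to\F_2^h$ with
\[
\phi_i(\Lambda_i)\cap\phi_j(B_j)=\emptyset\quad\text{for all }i\ne j.
\]
\end{lemma}

\begin{proof}
Put $T=2^s+1$, $p=\lfloor h/(3T)\rfloor$, $u=pT$, $q=2^u$ and $e=2^p-1$. Then $e$ divides $q-1$. For large $h$, we have $e>2^s$ and $q\ge4^se^{2^s}$. Let $H$ be the subgroup of index $e$ in $\F_q^*$.

We first recall a standard partial spread \cite{beutel}. If $h\ge2u$, write $\F_2^h=U\times F$, where $F=\F_{2^{h-u}}$ and $U$ is a $u$-dimensional subspace of $F$. Every vector outside $\{0\}\times F$ lies in exactly one of the subspaces $\{(x,ax):x\in U\}$, $a\in F$. Repeat this inside $\{0\}\times F$ until the remaining dimension is less than $2u$. We get $w$ subspaces of dimension $u$ that meet pairwise in zero, with $w(q-1)\ge2^h-q^2$. Identify each of them with $\F_q$. In each, we reserve $H$ and call its other $e-1$ cosets \emph{available}.

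The pairs $(B_i,\Lambda_i)$ fall into at most $\Theta$ isomorphism types, where $\Theta$ depends only on $s$. Identify pairs of the same type, and group them into batches of size $|H|$, with at most one smaller batch per type. A batch of type $(B,\Lambda)$ requests $|\Lambda|$ available cosets, all in one subspace. The total request is at most
\[
\frac{(1-\varepsilon)2^h}{|H|}+\Theta2^s\le w(e-2^s).
\]
The inequality holds for large $h$ because $e\to\infty$ and $q\le2^{h/3}$, so that $w(e-2^s)|H|=(1-o(1))2^h$ and $|H|=o(2^h)$.

Serve the requests one by one, never assigning a coset twice. If a request could not be served, every subspace would already have more than $e-2^s$ assigned cosets, which exceeds the total request. So all requests are served.

For a batch of type $(B,\Lambda)$, Lemma~\ref{lem:weil} gives a linear map $\phi$ into its subspace that sends the elements of $\Lambda$ into its assigned cosets, one to each, and all other nonzero elements into $H$. Give the members of the batch the maps $\alpha\phi$ for distinct $\alpha\in H$. These maps are injective.

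Suppose that $\phi_i(x)=\phi_j(y)$ with $x\in\Lambda_i$. This vector lies in an assigned coset, which determines the batch and the element of $\Lambda$. So $i$ and $j$ belong to the same batch and $y=x$. The two multipliers $\alpha$ then agree, so $i=j$.
\end{proof}

\begin{definition}
Let $V(A)$ be the number of light words of a code $A$. We define $c=c(\ell,\delta,d)$ as the infimum of $V(A)/a$ over all extremal codes $A$ of all lengths $a\ge1$.
\end{definition}

Words of weight $\delta$ are light, so $c\ge1/L$ by Lemma~\ref{lem:extremal}. A light word has weight less than $2\delta$, so in a direct sum of LRCs it lies in a single summand. For regular pairs, Lemma~\ref{lem:extremal} therefore gives
\begin{equation}\label{eq:c}
c=\frac1L\min\{V(B):B\text{ is an optimal block}\}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\ell\ge2$, $\delta\ge3$ and $2\delta<d\le3\delta$. For every $0<\varepsilon<1$ and all sufficiently large $n$,
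\[
\lceil\log((1-\varepsilon)cn)\rceil\le\Psi(n)-K(n,d)\le\lceil\log((1+\varepsilon)cn)\rceil.
\]
In particular,
\[
K(n,d)=\Psi(n)-\lceil\log(cn)\rceil
\]
for all $n$ outside a set of natural density zero, and the two sides differ by at most one for all large $n$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to a code of distance at least $d$ and dimension $K(n,d)$. The light words of $A$ lie in distinct cosets of $C/S$. By \eqref{eq:smallS},
\[
2^h\ge V(A)\ge c(n-|S|)=cn-O(\log n).
\]
As $h$ is an integer, \eqref{eq:reduction} gives the first inequality.

For the second, fix an extremal code $A$ of length $a\ge1$ with $V(A)\le(1+\varepsilon/2)ca$. By \eqref{eq:basic}, $\Psi(a)=\sigma a$. Hence $\sigma n-\Psi(n)$ is nonincreasing along each residue class modulo $a$. It is a nonnegative multiple of $1/L$, so it is eventually constant on each class. We can thus write every large $n$ as $n_0+ma$, with $n_0$ bounded and $\Psi(n)=\Psi(n_0)+\sigma ma$.

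Let $B_0$ be an LRC of length $n_0$ and dimension $\Psi(n_0)$, and let $B_1,\dots,B_m$ be copies of $A$. Let $\Lambda_i$ be the set of light words of $B_i$. The dimensions of the $B_i$ are bounded, and
\[
\sum_i|\Lambda_i|\le(1+\varepsilon/2)cn+2^{n_0}.
\]
So for large $n$, Lemma~\ref{lem:packing} applies with $h=\lceil\log((1+\varepsilon)cn)\rceil$ and with $\varepsilon/5$ in place of $\varepsilon$. Define
\begin{equation}\label{eq:code}
C=\Big\{(x_i)\in\bigoplus_iB_i:\ \sum_i\phi_i(x_i)=0\Big\}.
\end{equation}
This is an LRC of length $n$ and dimension at least $\Psi(n)-h$.

Consider a nonzero word of $C$. It has at least two nonzero components, because the $\phi_i$ are injective. If it has exactly two, then $\phi_i(x_i)=\phi_j(x_j)$, so neither is light and the weight is at least $d$. If it has three or more, the weight is at least $3\delta\ge d$. This proves the second inequality.

The two ceilings differ only if a power of two lies between $(1-\varepsilon)cn$ and $(1+\varepsilon)cn$. These $n$ have upper density $O(\varepsilon)$. Letting $\varepsilon\to0$ gives the remaining claims.
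\end{proof}

For smaller distances, the construction of \cite{hys} is enough. What we add is its optimality among codes with arbitrary repair sets.

\begin{proposition}\label{prop:small}
Let $\delta\le d\le2\delta$, and let $B$ be an optimal block with a subcode $B'$ of distance at least $d$ and codimension $g(1,d)$. Then
\[
K(n,d)=\Psi(n)-g(1,d)
\]
for all large multiples $n$ of the length of $B$. This holds for all large $n$ if, for each $1\le s\le\ell$, some shortening of $B$ has length $N(s)$ and dimension $s$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to an optimal code. For large $n$, the code $A$ contains an optimal block, by \eqref{eq:smallS} and Lemma~\ref{lem:extremal}. The intersection of this block with $C/S$ has codimension at most $h$ in the block. Hence $h\ge g(1,d)$, and \eqref{eq:reduction} gives the upper bound.

Under either hypothesis, $\Psi(n)$ is attained by a direct sum of shortenings of $B$, possibly trivial ones, padded with zeros. View the summands as subcodes of $B$, and keep the words $(x_i)$ with $\sum_ix_i\in B'$. This costs at most $g(1,d)$ dimensions. A word with one nonzero component has weight at least $d$, and any other nonzero word has weight at least $2\delta$.
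\end{proof}

All the codes constructed above are covered by repair sets of size at most $N(\ell)$. So the same formulas hold for classical $(r,\delta)$-locality, where repair sets have size at most $r+\delta-1$. One takes for $\ell$ the largest $s$ with $N(s)\le r+\delta-1$, provided that it is at least two.

Our constructions may contain zero or repeated coordinates, which are excluded in \cite{source}. The next statement shows that they can often be avoided.

\begin{proposition}\label{prop:simple}
Let $(\ell,\delta)$ be regular, assume that no optimal block has a repeated coordinate, and let $\delta\le d\le3\delta$. For all $m$ outside a set of density zero, $K(mL,d)$ is attained by a code with no zero or repeated coordinates.
\end{proposition}

\begin{proof}
An optimal block has no zero coordinate, since its length is minimal. For $d\le2\delta$, use $m\ge3$ copies of $B$ in Proposition~\ref{prop:small}. Any two components can then be chosen freely, which gives the claim.

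For $d>2\delta$, take $m$ copies of a block $B$ attaining \eqref{eq:c}. Put $V=V(B)$ and $h=\lceil\log(mV)\rceil$. Outside a set of $m$ of density zero, Lemma~\ref{lem:packing} applies, the code \eqref{eq:code} is optimal by Theorem~\ref{thm:main}, and $(m-2)V\ge2^{h-1}$.

A zero or repeated coordinate would give a nonzero functional on $B^m$ that vanishes on $C$ and on $m-2$ summands. It has the form $\lambda(\sum_i\phi_i(x_i))$ for a nonzero functional $\lambda$ on $\F_2^h$. The light words of those summands would then have $(m-2)V$ distinct nonzero images in $\ker\lambda$, which is impossible.
\end{proof}

The assumption on the blocks holds whenever $\sigma>1/2$, because Lemma~\ref{lem:step} gives $\rho(X)\ge\sigma|X|$ inside an optimal block. It also holds for all the blocks in the following examples.

\begin{example}
In the four cases below, the optimal block is unique up to equivalence and has the shortenings required in Proposition~\ref{prop:small}. Its weight distribution gives the entries, where the values of $d$ are in brackets. This determines $K(n,d)$ for all $d\le3\delta$ and almost all $n$.
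\begin{center}\upshape\footnotesize
\begin{tabular}{c|c|c|c}
$(\ell,\delta)$&block&$g(1,d)$&$c$\\\hline
$(3,3)$&$(6,3,3)$&$1$ [4], $3$ [5, 6]&$2/3$ [7, 8], $7/6$ [9]\\
$(4,3)$&$(7,4,3)$&$1$ [4], $3$ [5, 6]&$1$ [7, 8], $2$ [9]\\
$(3,4)$&$(7,3,4)$&$3$ [5--8]&$1$ [9--12]\\
$(4,4)$&$(8,4,4)$&$3$ [5--8]&$7/4$ [9--12]
\end{tabular}
\end{center}
More generally, let $\delta=3$ and $\ell=2^u-1-u$ with $u\ge3$. The optimal block is the Hamming code of length $L=2^u-1$. It has $L(L-1)/6$ words of weight $3$ and $L(L-1)(L-3)/24$ of weight $4$. Hence $c=(L-1)/6$ for $d=7,8$, and $c=(L^2-1)/24$ for $d=9$.
\end{example}

\begin{example}
Let $(\ell,\delta)=(4,3)$, $n=511$ and $d=7$. The bound \eqref{eq:source} allows $k=289$, but in fact $K(511,7)=283$.

Here $\sigma=4/7$, $\sigma'=7/13$ and $\gamma=3/91$. If $k\ge284$, then \eqref{eq:reduction} gives $h\le8$ and $|S|\le242$. The code $A$ is then a sum of Hamming codes with at least $269$ light words, but $C/S$ has at most $256$ cosets in it. This is a contradiction.

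Conversely, map the $(7,4,3)$-code linearly onto $\F_8$, with the all-one word spanning the kernel. In a sum of $73$ copies, keep the words whose image lies in the Hamming code of length $73$ and redundancy $3$ over $\F_8$. The dimension is $292-9=283$. Every nonzero word has at least three nonzero components or an all-one component, so the distance is $7$.
\end{example}

Finally, we show that Theorem~\ref{thm:main} needs its restriction on $d$. Let $\delta_2$ be the least integer such that every optimal block has a two-dimensional subcode with support of size at most $\delta_2$. We use the bound on tri-colored sum-free sets \cite{kleinberg}: if $M$ triples $(x_i,y_i,z_i)$ in $\F_2^h$ satisfy $x_i+y_j+z_l=0$ exactly when $i=j=l$, then $M\le6\binom h{\lfloor h/3\rfloor}\le6\cdot2^{0.92h}$.

\begin{proposition}\label{prop:range}
For fixed $d>2\delta_2$ and all large $n$,
\[
K(n,d)\le\Psi(n)-1.08\log n.
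\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to an optimal code. By \eqref{eq:smallS} and Lemma~\ref{lem:extremal}, $A$ contains $\Omega(n)$ optimal blocks with disjoint supports. Each has nonzero words $x_i,y_i,z_i$ with sum zero and total weight at most $2\delta_2$. Keep $\Omega(n)$ blocks with the same ordered triple of weights.

Unless $i=j=l$, the word $x_i+y_j+z_l$ is nonzero and has weight less than $d$, so it is not in $C/S$. The images of the triples in the quotient of $A$ by $C/S$ are therefore tri-colored sum-free. Thus $0.92h\ge\log n-O(1)$, and \eqref{eq:reduction} gives the claim.
\end{proof}

For $\delta=2^{\ell-1}$, the optimal block is the simplex code and $2\delta_2=3\delta$. For all these pairs, \eqref{eq:intro} fails already at $d=3\delta+1$, whatever constant $c$ is used.

\section{Conclusion}

For binary linear LRCs with fixed $\ell\ge2$ and $\delta>2$, we have found the optimal dimension for $2\delta<d\le3\delta$ at almost all lengths. For all $d>2\delta$, we gave a closed-form bound that improves on the Singleton-type and residual-code bounds when $n/d$ is large. For regular pairs, we showed that overlapping repair sets bring no asymptotic advantage at high rates. We have not determined $K(n,d)$ at the exceptional lengths, nor for $d>3\delta$. For regular pairs and almost all multiples of $L$, Theorem~\ref{thm:disjoint} reduces the latter problem to concatenated codes.

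\end{document}
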